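# Unit-Cost Tree Distance Dualizes Every Tai Similarity, up to Polynomial Recoding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Emms and Franco-Penya showed that the pair-ordering induced by an alignment 'similarity' sometimes cannot be obtained from any alignment 'distance'. We ask what remains of this when items of size at most $n$ may first be recoded, one at a time, into trees of size polynomial in $n$. We show that (1) the unit-cost distance on unlabelled ordered trees then dualizes every Tai similarity with a fixed real cost-table. More generally, it dualizes a score exactly when the score has polynomially many values and its thresholds are decided by semi-unbounded circuits of polynomial size and logarithmic depth, each input of which examines one of the two items. (2) If such a score is symmetric, a single map serves for both sources and targets on pairs of distinct items, so single-link and complete-link clusterings are reproduced. (3) A similarity on sequences with a fixed integer table is an affine function of the Levenshtein distance between binary recodings of length $O(n^3)$. The proof of (1) also shows that unit-cost tree edit distance is LOGCFL-complete, even on unlabelled trees.

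## 1 DISTANCE, SIMILARITY AND RECODING

Anyone who classifies or clusters sequences or trees by alignment makes three choices: whether to minimize a distance or maximize a similarity, which cost-table to use, and how to represent the data. Emms and Franco-Penya (2012) asked whether the first choice affects what can be achieved. They proved that every ordering by distance is also an ordering by similarity, and that the converse fails.

Their comparison varies the table and holds the representation fixed. Here the representation may vary too, and we determine exactly which orderings an alignment measure on trees can then produce. All of them are already produced by a distance with no labels and no parameters.

Trees and forests are ordered, labels come from a finite alphabet $\Sigma$, and a sequence is treated as a tree without branching. A *Tai mapping* between two forests is a partial one-to-one correspondence of their nodes which preserves ancestry and left-to-right order in both directions (Tai, 1979). A *cost-table* $C$ gives a real number $C(x,y)$ to a mapped pair with labels $x,y$. It gives numbers $C(x,\lambda)\ge0$ and $C(\lambda,y)\ge 0$ to an unmapped node of the source (a deletion) and of the target (an insertion).

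**Definition 1** (Tai distance and similarity). *For a table with no negative entries, $\Delta(S,T)$ is the least total, over Tai mappings, of the entries for pairs, deletions and insertions. For any table, $\Theta(S,T)$ is the greatest value, over Tai mappings, of the total for pairs minus the total for deletions and insertions.*

Negating the entries for pairs shows that $-\Delta$ is always a Tai similarity.

**Definition 2** (unit-cost distance). *For unlabelled forests $F,G$, let $\mu(F,G)$ be the largest number of pairs in a Tai mapping, and let*
$$U(F,G)=|F|+|G|-2\mu(F,G).$$

Thus $U$ is the Tai distance over one letter in which a match costs 0 and a deletion or insertion costs 1. Two elementary facts will be used.

- Write a forest as a string of brackets, one pair for each node. A correspondence of nodes is a Tai mapping exactly when the induced correspondence of brackets preserves order.
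- Putting a new root above each of $F$ and $G$ increases $\mu$ by exactly one. The new roots can be paired, and at most one pair of any Tai mapping involves a new root. So $U$ is unchanged, and we may construct forests where trees are required.

### 1.1 Order-equivalence Notions up to Recoding

Let $I_n$ be the set of items (trees, or sequences) over $\Sigma$ with at most $n$ nodes, so that $\log|I_n|=O(n)$. A *score* is any real function of a pair of items.

**Definition 3** (recoding). *A recoding consists, for each $n$, of maps $\varphi_n,\psi_n$ from $I_n$ to trees of size polynomial in $n$. A score $g$ **replicates** a score $f$ if there is a recoding such that, for all $n$ and all $S,T,S',T'\in I_n$,*
$$f(S,T)>f(S',T')\iff g(\varphi_nS,\psi_nT)>g(\varphi_nS',\psi_nT').$$
*A distance $\Delta$ **dualizes** $f$ if $-\Delta$ replicates $f$.*

With identity maps this is the P-duality of Emms and Franco-Penya, and the case $S=S'$ is their N-duality. Ties are preserved.

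A recoding sees neither the other item nor the data set. It must serve exponentially many items with trees of polynomial size, so it cannot simply tabulate the scores. The definition does not require the maps to be efficiently computable, though for the usual scores ours will be.

**Example 1.** Take one letter $a$, with $C(a,a)=C(a,\lambda)=C(\lambda,a)=1$. Then $\Theta(a^i,a^j)=\min(i,j)-|i-j|$. Emms and Franco-Penya use the values $\Theta(a^i,a^i)=i$ to refute P-duality. Their argument also shows why recodings must depend on $n$: dualizing these values all at once would need an infinite decreasing chain of values of $U$.

The scores which can be dualized will turn out to be the following.

**Definition 4** (shallow score). *A **test** is any Boolean function of $S$ alone or of $T$ alone. A **split circuit** is a Boolean circuit whose inputs are tests, and whose gates are ORs of any fan-in and ANDs of fan-in two. A score $f$ is **shallow** if, on $I_n\times I_n$, it takes $n^{O(1)}$ values and each predicate $f(S,T)\ge\theta$ has a split circuit of size $n^{O(1)}$ and depth $O(\log n)$, with bounds independent of $\theta$.*

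We consider three questions.

1. Which scores can a Tai distance dualize, and can a Tai similarity replicate any others?
2. Can one map be used for sources and targets, as clustering requires?
3. Can a similarity on sequences be dualized by a unit-cost distance on sequences?

Sections 2 and 3 answer the first, and Sections 4 and 5 the other two. Earlier work is compared in Section 6.

## 2 NESTED PROGRAMMES AND COMBS

A run of identical subtrees in the source can slide along a somewhat longer run in the target, and the amount of slide can serve as a variable. An inner node which reaches from one run to another can be mapped only if both its brackets line up, so it examines two variables at once. This section makes that idea exact.

**Definition 5** (nested programme). *A nested programme has variables $1,\dots,m$ with values in $\{0,\dots,q-1\}$, and a list of $K\ge1$ clauses $(u_k,i_k,v_k,j_k)$ with $u_k<v_k$. No two clauses have $u_k<u_l<v_k<v_l$. An assignment $z$ **satisfies** clause $k$ if $z_{u_k}=i_k$ and $z_{v_k}=j_k$. For vectors $a,b$ of $K$ non-negative integer weights,*
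$$\operatorname{val}(a,b)=\max_z\sum_{k\text{ satisfied by }z}\min(a_k,b_k).$$

**Lemma 1.** *Fix a nested programme and an integer $R\ge1$. For weight vectors with $\sum a_k=\sum b_k=R$ there are unlabelled forests $X(a)$ and $Y(b)$ such that*
$$\mu(X(a),Y(b))=B+\operatorname{val}(a,b).$$
*The number $B$ and the sizes of the two forests do not depend on $a$ or $b$, and the sizes are $O(mKqR)$.*

**Proof of Lemma 1.** Put
$$r=2R,\qquad M=4r+1,\qquad L=(K+1)qM,\qquad L'=L+(q-1)M.$$

*Construction.* A *short tooth*, written 0, is a single node. A *long tooth*, written 1, is a path of two nodes. Begin with two rows of teeth, or *combs*:
$$X:\ \ 0^{2qM}\,\big(1^{L}\,0^{2qM}\big)^m,\qquad\qquad Y:\ \ \big(1^{L'}\,0^{M}\big)^m .$$
In either comb, the $v$-th run of long teeth is *block $v$*. Let $B$ be the number of teeth of $Y$ plus the number of long teeth of $X$.

Clause $k$ has an *opening end* at variable $u_k$, with value $i_k$, and a *closing end* at $v_k$, with value $j_k$. At each variable, order the ends as follows:

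- first the closing ends, by decreasing $u_k$, with ties by decreasing $k$;
- then the opening ends, by decreasing $v_k$, with ties by increasing $k$.

The *slot* $s\in\{1,\dots,K\}$ of an end is its place in this order. When all ends are listed variable by variable, they are properly nested. For two clauses sharing a variable this follows from the order just chosen, and for other pairs it follows from Definition 5.

An end at variable $v$, with slot $s$ and value $i$, is placed

- in $X$, just after tooth number $sqM$ of block $v$;
- in $Y$, just after tooth number $(sq+i)M$ of block $v$.

The ends occupy distinct places, in the same order in both combs. Each has at least $M$ teeth of its block on either side. In $X$, write $a_k$ opening brackets at the opening end of clause $k$, and $a_k$ closing brackets at its closing end. In $Y$, do the same with $b_k$. The new nodes are the *arcs* of clause $k$. This defines $X(a)$ and $Y(b)$, which have $R$ arcs each.

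*Lower bound.* Given $z$, map both nodes of tooth $x$ of block $v$ in $X$ to tooth $x+z_vM$ of block $v$ in $Y$. The remaining teeth of $Y$ form stretches of at most $(2q-1)M$ teeth. Pair the top node of each of these teeth with a short tooth in the corresponding stretch of $X$, in order. This gives $B$ pairs.

If $z$ satisfies clause $k$, both its ends occupy corresponding places in the two combs, so $\min(a_k,b_k)$ of its arcs can be paired as well. The order of brackets is preserved. Hence $\mu\ge B+\operatorname{val}(a,b)$.

*Upper bound.* Take a largest Tai mapping. It has at least $B$ pairs, of which at most $r$ involve an arc. Two tooth nodes are related by ancestry only if they belong to the same tooth. So the pairs without arcs induce an order-preserving partial matching of teeth.

Call a long tooth of $X$ *good* if it is matched with a long tooth. A *fault* is an unmatched tooth of $Y$, or a long tooth of $X$ which is not good. The number of pairs without arcs is at most the number of matched teeth of $Y$ plus the number of good teeth. This equals $B$ minus the number of faults. Hence there are at most $r$ faults.

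(a) *Good teeth of block $v$ are matched into block $v$.* Suppose two good teeth of one block were matched into different blocks. Between their partners lie at least $M$ short teeth. Each is unmatched, or is matched with a long tooth which is not good. This gives $M>r$ faults, which is impossible.

So each block of $X$ sends its good teeth, at least $L-r$ of them, into one block of $Y$. Since $2(L-r)>L'$, no block of $Y$ receives two blocks. Both combs have $m$ blocks and order is preserved, so (a) follows.

(b) *Each block determines a value.* If good tooth $x$ of block $v$ is matched with tooth $y$ of block $v$, call $y-x$ its *offset*. Two offsets in one block differ by at most $r$. Indeed, their difference is the number of unmatched teeth between the partners in $Y$, less the number of unmatched teeth between the two teeth in $X$.

Counting the good teeth before and after $x$ gives $y-1\ge x-1-r$ and $L'-y\ge L-x-r$. So all offsets lie in $[-r,(q-1)M+r]$. Choose one offset $o_v$ in block $v$, and let $z_vM$ be the multiple of $M$ nearest to it. Then $0\le z_v\le q-1$.

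(c) *Arcs are paired only with arcs.* An arc of $X$ lies above at least $M$ long teeth, and an arc of $Y$ above at least $M$ short teeth. So every arc has at least $M-r\ge2$ mapped proper descendants. A tooth node has at most one proper descendant.

(d) *Paired arcs belong to the same clause, and $z$ satisfies it.* Take either bracket of a mapped arc of $X$. Suppose it belongs to the end with slot $s$ at variable $v$, so that it follows tooth $g=sqM$ of block $v$. There are good teeth $x,x'$ in that block with
$$g-r\le x\le g<x'\le g+r+1 .$$
The corresponding bracket in $Y$ lies between their partners $y$ and $y'$. By (a) it follows some tooth $g'$ of block $v$, with $y\le g'<y'$. By (b),
$$o_v-2r\ \le\ (y-x)-r\ \le\ g'-g\ \le\ (y'-x')+r\ \le\ o_v+2r .$$
If the bracket in $Y$ belongs to the end with slot $s'$ and value $i'$, then $g'-g=((s'-s)q+i')M$. As $2r<M/2$, it follows that $(s'-s)q+i'=z_v$. Both $i'$ and $z_v$ lie in $\{0,\dots,q-1\}$, so $s'=s$ and $i'=z_v$.

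The two brackets therefore belong to the same end, and its value agrees with $z$. This holds for both brackets of the arc, which proves (d).

By (c) and (d), at most $\operatorname{val}(a,b)$ pairs involve arcs. At most $B$ pairs do not. ∎

## 3 NEIGHBOUR AND PAIR ORDERING

LOGCFL is the class of languages reducible in logarithmic space to a context-free language. It contains NL. We use three published facts about it.

- **(F1)** It consists of the languages accepted in polynomial time by nondeterministic logarithmic-space machines with an additional unbounded stack (Sudborough, 1978).
- **(F2)** It consists of the languages recognised by logspace-uniform circuits of polynomial size and logarithmic depth, with ORs of any fan-in, ANDs of fan-in two, and negations only on inputs (Venkateswaran, 1991). Such circuits are called *semi-unbounded*.
- **(F3)** It is closed under complement (Borodin et al., 1989).

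### 3.1 Similarity to Circuits

**Lemma 2.** *Every Tai similarity with a fixed real cost-table is shallow.*

**Proof of Lemma 2.** The *tally* of a mapping records how often each entry of the table is used. It determines the value of the mapping. On $I_n\times I_n$ there are at most $(n+1)^{(|\Sigma|+1)^2}$ tallies, and hence polynomially many values of $\Theta$.

We check that the set of triples $(S,T,\tau)$, such that some mapping from $S$ to $T$ has tally $\tau$, is in LOGCFL. This is the standard recurrence for tree distance, run nondeterministically. Number the nodes in preorder. A *task* is a pair of intervals of nodes, each closed under taking descendants. Initially they are the whole of $S$ and $T$. The machine guesses one of three moves:

- delete the first node of the source interval;
- insert the first node of the target interval;
- pair the two first nodes.

These moves suffice, because if both first nodes are mapped then they are mapped to each other. The third move leaves two tasks, one for the proper descendants of the paired nodes and one for the remaining nodes. One of them is put on the stack. When both intervals are empty, the next task is taken from the stack. There are $O(n)$ moves, and the tally is kept in counters, so (F1) applies.

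Encode $S$ and $T$ with a fixed number of bits each. For each $\tau$, (F2) gives a circuit whose inputs are bits of $S$, bits of $T$, their negations and constants. All of these are tests. The predicate $\Theta\ge\theta$ is the OR of these circuits over the tallies of value at least $\theta$. ∎

### 3.2 Circuits to Distance

The next step unfolds a circuit along a fixed binary tree. This idea underlies the hardness proof for acyclic conjunctive queries in (Gottlob et al., 2001).

**Lemma 3.** *Suppose we are given $t\ge1$ split circuits of size at most $s$ and depth at most $d$. There are a nested programme, a constant $E$, and weight vectors $a(S)$ and $b(T)$, all with the same sum $R$, such that*
$$\operatorname{val}(a(S),b(T))=E+\#\{\text{circuits true on }(S,T)\}.$$
*The parameters $m,q,K,R$ are polynomial in $t$, $s$ and $2^d$.*

**Proof of Lemma 3.** First take one circuit, and count its tests as gates. The *left* and *right successors* of an AND gate are its first and second inputs respectively. Every input of an OR gate is both a left and a right successor of it. A test is its own left and right successor.

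The variables are the nodes of the complete binary tree of height $d+1$, in preorder. The values are the gates, together with an extra value $\bot$. Every clause will join a parent $u$ to a child $v$. Such clauses satisfy Definition 5, since a node strictly between $u$ and $v$ in preorder has all its children before $v$.

If $v$ is the left (right) child of $u$, include the clause $(u,g,v,h)$ for each gate $g$ and each left (right) successor $h$ of $g$. Give it both weights 1. There are two exceptions.

- If $u$ is the root, only the output gate is allowed as $g$.
- If $v$ is a leaf, only a test is allowed as $g$. If the test examines $S$, the weight $a_k$ is its truth value. Otherwise $b_k$ is its truth value.

Finally include $(u,\bot,v,\bot)$, with both weights 1, for every edge of the binary tree except one.

Let $e$ be the number of edges. An assignment satisfies at most one clause on each edge, and the constant assignment $\bot$ earns $e-1$. So the value is $e-1$ or $e$.

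Suppose an assignment earns $e$. Then on every edge both ends are $\bot$ or neither is, and on the exceptional edge neither is. So $\bot$ does not occur. The variables at depth $d$ hold true tests. By induction upwards every variable holds a true gate, and the root holds the output gate.

Conversely, if the circuit is true, start with the output gate and choose true successors downwards. Tests are reached by depth $d$, and the assignment earns $e$.

For $t$ circuits, place their programmes side by side, so that the values add. Let $R$ be the number of clauses so far. Append two further copies of any clause, one with weights $(R-\sum a_k,\,0)$ and one with weights $(0,\,R-\sum b_k)$. They contribute nothing to the value, and they bring both sums to $R$. ∎

**Theorem 4.** *For any score $f$ the following are equivalent:*

*(a) the unit-cost distance $U$ on unlabelled trees dualizes $f$;*

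*(b) some Tai similarity, with a fixed real table over some finite alphabet, replicates $f$;*

*(c) $f$ is shallow.*

*In particular, $U$ dualizes every Tai similarity. When the conditions hold, the recoding can be chosen so that $|\varphi_nS|$ and $|\psi_nT|$ depend only on $n$, and*
$$U(\varphi_nS,\psi_nT)=A_n-2\rho(S,T).\tag{1}$$
*Here $A_n$ is a constant and $\rho(S,T)$ is the rank, from below, of $f(S,T)$ among the values of $f$ on $I_n\times I_n$. If $f$ is integer-valued and polynomially bounded, $\rho$ can be replaced by $f$ itself.*

**Proof of Theorem 4.** (a) implies (b), because $-U$ is a Tai similarity.

Assume (b), with recoded trees of size at most $N=n^{O(1)}$. Then $f$ has no more values on $I_n\times I_n$ than $\Theta$ has on trees of size at most $N$. Each predicate $f\ge\theta$ is equivalent to some predicate $\Theta(\varphi_nS,\psi_nT)\ge\theta'$. A test on $\varphi_nS$ is a test on $S$, and likewise for $T$. So Lemma 2 gives (c).

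Assume (c). Take a circuit for $f\ge\theta$ for each value $\theta$ of $f$ on $I_n\times I_n$. Exactly $\rho(S,T)$ of them are true. Apply Lemma 3 and then Lemma 1. Let $\varphi_nS$ be $X(a(S))$ and let $\psi_nT$ be $Y(b(T))$, each with a root added. The sizes are polynomial and depend only on $n$, so Definition 2 gives (1), and hence (a).

For the last statement, use as thresholds all the integers between the least and greatest values of $f$. ∎

### 3.3 Consequences

**Corollary 5.** *(i) Any real function of a fixed number of shallow scores is shallow, and so is dualized by $U$.*

*(ii) A Tai similarity replicates every shallow score, provided that $C(x,y)+C(x,\lambda)+C(\lambda,y)>0$ for some labels $x,y$.*

**Proof of Corollary 5.** (i) If $f$ is shallow, then by (1) the predicate $f\le\theta$ is equivalent to one of the form $U(\varphi_nS,\psi_nT)>k$. The machine of Lemma 2 puts the question $U\le k$ in LOGCFL. By (F3) and (F2), $f\le\theta$ has a split circuit of the required size and depth, and therefore so does $f=\theta$. Several shallow scores have polynomially many tuples of values. Any threshold of a function of them is an OR, over such tuples, of a fixed number of equalities joined by AND.

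(ii) Label every node of $\varphi_nS$ with $x$ and every node of $\psi_nT$ with $y$. The sizes are fixed, so the similarity is a positive multiple of $\mu$ minus a constant. ∎

When the proviso in (ii) fails, the empty mapping is always optimal and no aligning takes place. Apart from this case, all tables have the same power up to recoding, whether they define distances or similarities.

Part (i) covers $-f$, so farthest neighbours can be turned into nearest ones. It also covers normalisations of $\Theta(S,T)$ by $|S|$, $|T|$, $\Theta(S,S)$ or $\Theta(T,T)$, since a function of one item with polynomially many values is shallow.

Most scores on trees are not shallow. There are $2^{|I_n|^2}$ scores with values 0 and 1 on $I_n\times I_n$, but only $2^{|I_n|\,n^{O(1)}}$ recodings within a given polynomial bound.

**Theorem 6.** *Given two unlabelled ordered trees as bracket strings, and an integer $k$, deciding whether their unit-cost distance is at most $k$ is LOGCFL-complete under logspace many-one reductions.*

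**Proof of Theorem 6.** The machine of Lemma 2 gives membership. For hardness, take a language in LOGCFL and its circuits from (F2). Given an input word, regard the literals as tests on the source, and apply Lemmas 3 and 1 with $t=1$. The word is accepted exactly when $\mu(X,Y)\ge B+E+1$, which is an upper bound on $U(X,Y)$.

All the numbers in the construction have logarithmically many bits. Whether a quadruple is a clause, and what its weights are, can be read from the circuit and the word. The two padding weights and the slots are found by counting. So the bracket strings can be written from left to right in logarithmic space. ∎

**Remark.** Suppose $f$ is integer-valued and polynomially bounded, and $\{(S,T,\theta):f(S,T)\ge\theta\}$ is in LOGCFL. Then $f$ is shallow by (F2). The argument just given computes its recoding in logarithmic space, from the item and $n$ in unary.

This applies to every Tai similarity with a fixed integer table. It also applies to local alignment and to affine gap penalties on sequences, with fixed integer parameters, since a machine can guess the alignment and keep its score without using the stack.

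## 4 HIERARCHICAL CLUSTERING

In clustering every item is both a source and a target, so it should have just one recoding. Pairs $(S,S)$ must then be left out: they all have distance 0, whereas in Example 1 their similarities differ. For symmetric scores nothing else need be given up.

For forests $B_1,\dots,B_k$, let $[B_1,\dots,B_k]_H$ be the forest whose $i$-th tree is a path of $H$ nodes, its *stem*, with $B_i$ attached below the last node.

**Lemma 7.** *Suppose the forests $B_i,B'_j$ have at most $\ell$ nodes each, and $H\ge2\ell$. Then $U([B_1,\dots,B_k]_H,[B'_1,\dots,B'_k]_H)$ is the least cost of an order-preserving partial matching of the two lists, where a matched pair costs $U(B_i,B'_j)$ and an unmatched entry $B$ costs $H+|B|$.*

**Proof of Lemma 7.** Equivalently, we show that $\mu$ is the greatest value of $\sum(H+\mu(B_i,B'_j))$ over such matchings. It is clearly at least this.

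Conversely, take any Tai mapping. A stem node is related by ancestry to every other node of its tree. So if it is mapped into some tree, all mapped nodes of its own tree go into that tree. Call two trees *partners* if a stem node of one is mapped to a stem node of the other. Partners form an order-preserving matching. By the fact about added roots, two partners account for at most $H+\mu(B_i,B'_j)$ pairs.

Every other pair joins two trees without partners, lying in the same gap of this matching. Such a tree has at most $2\ell$ mapped nodes, because its mapped stem nodes all go into one attached forest. A gap with $a$ trees on one side and $b$ on the other therefore holds at most $2\ell\min(a,b)\le H\min(a,b)$ pairs. Extending the matching by $\min(a,b)$ pairs of trees in that gap is worth at least as much. ∎

**Theorem 8.** *Let $f$ be shallow and symmetric. For each $n$ there is a single map $\chi_n$ from $I_n$ to unlabelled trees of polynomial size, and there are constants $A'_n$ and $c_n>0$, such that*
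$$U(\chi_nS,\chi_nT)=A'_n-c_n\,\rho(S,T)\qquad\text{for all }S\ne T\text{ in }I_n .$$
*If $f$ is integer-valued and polynomially bounded, $\rho$ can be replaced by $f$.*

**Proof of Theorem 8.** Take $\varphi,\psi$ from Theorem 4. Let $N=|\varphi S|+|\psi S|$ and $\delta(S,T)=U(\varphi S,\psi T)$. Then $\delta\le N$, and $\delta$ is symmetric by (1).

We need to make $\varphi S$ meet $\psi T$ rather than $\varphi T$. Consider the five forests
$$P_0=()(),\quad P_1=(()),\qquad Q_0=(()()),\quad Q_1=(())(),\quad Q_2=()(()).$$
Each $P_i$ arises from each $Q_j$ by one deletion, so $U(P_i,Q_j)=1$. Two different $P$'s, or two different $Q$'s, are at distance 2.

Choose an integer $h$ of polynomial size with $h\ge12(N+1)$ and $h>288\ln|I_n|$. Give each item an independent uniformly random word
$$(p_1,\dots,p_h,q_1,\dots,q_h)\in\{0,1\}^h\times\{0,1,2\}^h.$$
Two words differ in $7h/6$ places on average. By Hoeffding's inequality, they differ in fewer than $13h/12$ places with probability at most $e^{-h/144}$. By the union bound, we can fix the words so that any two differ in at least $h+N+1$ places.

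With $H=2h+2N$, use the word of $S$ to define
$$V(S)=[P_{p_1},\dots,P_{p_h},\,Q_{q_1},\dots,Q_{q_h},\,\varphi S,\,\psi S]_H,$$
$$V'(S)=[Q_{q_1},\dots,Q_{q_h},\,P_{p_1},\dots,P_{p_h},\,\psi S,\,\varphi S]_H .$$
All these forests have the same size, which we call $\ell$. For any two of them, matching the lists entry by entry costs at most $4h+2N$, and every other matching costs at least $2H$. So by Lemma 7 the entry-by-entry matching is optimal. For $S\ne T$, put $c=2h+2\delta(S,T)$. Then
$$U(V(S),V'(T))=U(V'(S),V(T))=c,$$
while $U(V(S),V(T))$ and $U(V'(S),V'(T))$ are at least $2(h+N+1)>c$.

Now let $\chi_nS$ be $[V(S),V'(S),V(S),V'(S),\dots]_{2\ell}$, with $6\ell$ entries and a root added. Apply Lemma 7 again.

- Matching every entry costs at least $6\ell(c+1)$.
- Leaving $t\ge1$ entries unmatched on each side costs at least $(6\ell-t)c+6\ell t$. Since $c\le2\ell$, this is least at $t=1$.

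Shifting one list by a single place attains the bound for $t=1$. Hence
$$U(\chi_nS,\chi_nT)=(6\ell-1)\big(2h+2\delta(S,T)\big)+6\ell ,$$
and substituting (1) finishes the proof. ∎

Single-link and complete-link clustering of distinct items use only the ordering of pairs $S\ne T$. The same is true of $k$-NN classification when the query differs from all training items. So all these outcomes of a symmetric shallow score are outcomes of $U$ on the trees $\chi_nS$. For integer-valued, polynomially bounded $f$ the relation is affine, and average-link clustering is reproduced too.

**Example 1 revisited.** Emms and Franco-Penya present the single-link dendrogram of $a,a^2,\dots,a^5$ under this similarity as one which distances on those sequences do not replicate. It has exactly the merges that $U$ produces on $\chi_5(a),\dots,\chi_5(a^5)$.

## 5 RECODING INTO SEQUENCES

The recodings above produce branching trees even when the items are sequences. For integer tables this can be avoided. Write $\operatorname{Lev}$ for the Levenshtein distance, in which each deletion, insertion and substitution costs 1.

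**Theorem 9.** *Let $\Theta$ be a Tai similarity with a fixed integer table. For each $n$ there are maps $X,Y$ from sequences of length at most $n$ to binary sequences of length $O(n^3)$, and a constant $A_n$, such that*
$$\operatorname{Lev}(X(S),Y(T))=A_n-2\Theta(S,T).$$
*If $\Theta$ is the length of a longest common subsequence over $\sigma\ge2$ letters, the length is $O(n^3\log^2\sigma)$, with an absolute constant.*

**Proof of Theorem 9.** Let $w(a,b)=\max(0,\,C(a,b)+C(a,\lambda)+C(\lambda,b))$. Let $\Omega(S,T)$ be the greatest total of $w$ over the pairs of an alignment. Then
$$\Theta(S,T)=\Omega(S,T)-\operatorname{del}(S)-\operatorname{ins}(T),$$
where the last two terms are the costs of deleting all of $S$ and inserting all of $T$.

Take an integer $W\ge1$ bounding $w$. Add a *blank* target letter $\square$, with $w(a,\square)=0$. We need subsets $D_a,E_b$ of some $d$-element set such that
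$$W-w(a,b)=\min(W,|D_a\cap E_b|),\qquad |D_a\cap E_\square|=W .$$
For any table, take
$$D_a=\{a,\square\}\times\{1,\dots,W\},\qquad E_\square=\{\square\}\times\{1,\dots,W\},$$
$$E_b=\{(a,t):a\in\Sigma,\ 1\le t\le W-w(a,b)\}.$$
For longest common subsequence, let $W=1$ and write letters in binary. Take $D_a=\{(t,a_t)\}_t\cup\{\square\}$, $E_b=\{(t,1-b_t)\}_t$ and $E_\square=\{\square\}$, so that $d=O(\log\sigma)$.

Identify the $d$-element set with $\{1,\dots,d\}$, let $M=2W+d$, and define
$$x(a)=1^M\xi_11^M\cdots\xi_d1^M,\qquad y(b)=1^M\eta_11^M\cdots\eta_d1^M .$$
Here the bit $\xi_k$ is 1 exactly when $k\in D_a$, and the bit $\eta_k$ is 0 exactly when $k\in E_b$.

Insert $n$ blanks at the start of $T$ and after each of its letters, obtaining $t_1t_2\cdots$. For $S=s_1s_2\cdots$ put
$$X(S)=0^P\,x(s_1)\,0^P\,x(s_2)\,0^P\cdots,\qquad Y(T)=y(t_1)\,0^M\,y(t_2)\,0^M\cdots,$$
each followed by some extra zeros. The number $P$ is the greatest length of any $Y(T)$, including its extra zeros.

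Write $\#_0$ for the number of zeros. The Appendix shows that, for any numbers of extra zeros,
$$\operatorname{Lev}(X(S),Y(T))=\#_0X(S)-\#_0Y(T)+2W|S|-2\Omega(S,T).\tag{2}$$
First choose the extra zeros of $Y(T)$ so that $\#_0Y(T)+2\operatorname{ins}(T)$ is the same for all $T$. Then $P=O(n^2dM)$. Next choose those of $X(S)$ so that $\#_0X(S)+2W|S|-2\operatorname{del}(S)$ is the same for all $S$. Then $|X(S)|=O(nP)$, and (2) becomes the required identity. ∎

## 6 DISCUSSION AND COMPARISONS

For the Tai measures, and up to polynomial recoding, we can now say that:

- similarity and distance on trees produce the same pair-orderings, namely those of the shallow scores;
- neither labels nor cost-tables add to these orderings;
- for symmetric scores, a single map gives the ordering of pairs of distinct items.

This is consistent with the separation in (Emms and Franco-Penya, 2012), and shows that it depends on holding the representation fixed. Our results concern expressive power. The polynomials in Theorems 4 and 8 have high degree, and we do not propose these recodings for practical use.

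Spiro and Macura (2004) and Stojmirović and Yu (2009) convert similarities into metrics and quasi-metrics on the original sequences. They do so by adding self-similarity terms, which in general changes the pair-ordering. Theorem 8 changes the representation instead, and keeps the ordering of pairs of distinct items.

The closest universality results concern sequences. Abboud et al. (2016) simulate branching programs by edit distance and longest common subsequence. Chen et al. (2019) reduce nearest-neighbour search, for any measure computable in polylogarithmic space, to search under longest common subsequence. For measures such as those considered here, both constructions have quasi-polynomial size. Theorem 4 has polynomial size and an exact converse, with trees as the target.

Bhattacharya et al. (2024) recode edit distances over arbitrary alphabets exactly into binary sequences of length $n^{O(\log n)}$, also using two maps, and they ask for a shorter length. For the Levenshtein target, Theorem 9 gives polynomial length and allows any integer table. Levenshtein distance over $\sigma$ letters, on sequences of length $n$, is covered at length $O(n^3\log^2\sigma)$ through the reduction to longest common subsequence in (Tiskin, 2007).

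Several devices used above have precedents. Padding with blanks comes from Bhattacharya et al., and the guarding runs in Section 5 follow Bringmann and Künnemann (2015). The five forests in Section 4 form the metric of the graph $K_{2,3}$. Complete bipartite configurations in edit distance were used by Andoni et al. (2003) to prove non-embeddability in normed spaces.

On the complexity of tree distance, Bringmann et al. (2018) prove conditional cubic lower bounds using large weights. Hu et al. (2025) ask whether the unit-cost problem is strictly harder than its sequence counterpart, and they study the dynamic version. We know of no earlier completeness theorem for ordered tree edit distance.

Theorem 6 says nothing about exponents of running time, but it gives a conditional separation of another kind. Suppose a Tai similarity with an integer table replicated $-U$ through a logspace-computable recoding into sequences. The question $U(F,G)\le k$ compares the pair $(F,G)$ with the pair made of a single node and a path of $k+1$ nodes. It would therefore become a comparison of two sequence scores. These are longest paths in acyclic graphs with small weights, and can be compared in NL. Hence NL would equal LOGCFL. Unless these classes coincide, trees and sequences differ under such recodings, although distance and similarity on trees do not.

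## APPENDIX

**Proof of identity (2) from Theorem 9.** For an alignment of binary sequences $X$ and $Y$, define its *excess* to be the number of unaligned ones in both sequences, plus twice the number of zeros of $Y$ not aligned with a zero. Checking each kind of aligned pair and unaligned symbol shows that
$$\text{cost}=\#_0X-\#_0Y+\text{excess}.$$
So we must show that the least excess for $X(S)$ and $Y(T)$ is $2W|S|-2\Omega(S,T)$.

*This excess is attained.* Take an alignment achieving $\Omega$ in which every pair has $w>0$. Assign the unaligned letters of $S$ to distinct blanks, preserving order. Align each $x(s_i)$ position by position with the word $y(t)$ of its assigned letter. This contributes $2|D_{s_i}\cap E_t|=2(W-w(s_i,t))$ to the excess. All other positions of $Y(T)$ can be aligned with zeros in the runs $0^P$, and they contribute nothing.

*No alignment has smaller excess.* Fix an alignment. The *window* of $i$ is the shortest interval of $Y(T)$ containing all partners of positions of $x(s_i)$. Windows are disjoint, and a position in this window can be aligned only with a position of $x(s_i)$.

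Let $e_i$ be the number of unaligned ones of $x(s_i)$, plus twice the number of zeros in its window not aligned with a zero. The excess is at least $\sum e_i$. All the words $x(a)$ and $y(b)$ have the same length $\ell=(d+1)M+d>2M$.

Suppose $e_i<2W$. The word $x(s_i)$ has at most $d$ zeros, and fewer than $2W$ of its ones fail to be aligned with ones. So more than $\ell-M$ of its positions are ones aligned with ones. The window cannot contain a whole run $0^M$, since at least $M-d=2W$ of those zeros would count towards $e_i$.

The partners of these ones therefore lie in a single word $y(t_j)$, where they occupy more than $\ell-M$ positions. This has three consequences.

1. They occupy more than half of $y(t_j)$. So different such indices $i$ have different indices $j$, in the same order.
2. They include one of the first $M$ and one of the last $M$ positions of $y(t_j)$. So the window contains every $\eta_k$ of this word.
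3. If position $p$ of $x(s_i)$ is aligned with position $p'$ of $y(t_j)$, counting these partners on either side gives $|p-p'|<M$. The bits $\xi_k$ and $\eta_k$ stand at position $k(M+1)$. So the only zero with which $\eta_k$ can be aligned is $\xi_k$.

By the last two points, $e_i\ge2|D_{s_i}\cap E_{t_j}|$. Since $e_i<2W$, the letter $t_j$ is not a blank, and $e_i\ge2(W-w(s_i,t_j))$.

By the first point, the pairs $(i,j)$ obtained in this way form an alignment of $S$ with $T$, so their total weight is at most $\Omega(S,T)$. Every other $i$ has $e_i\ge2W$. Summing gives $\sum e_i\ge2W|S|-2\Omega(S,T)$. ∎
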